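\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\F}{\mathcal{F}}

\title{Distributed Video-on-Demand with In-Order Stripes:\\
Exact Scalability Thresholds and Optimal Start-up Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ boxes with bounded storage that hold $m$ videos and stream
them to one another. A video consists of $c\ge2$ uncoded stripes, each
downloaded in order over a connection of rate $1/c$. An adversary who
sees the whole system decides which boxes start and stop watching, and
the audience of a video may grow by a factor $\mu>1$ per round. Boxes
do not fail, scheduling is centralized, and videos last
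$\omega(\log n)$ rounds.

If all boxes have the same upload capacity $u$, a multiple of $1/c$, we
prove that a catalog of size $\Omega(n)$ can be served with constant
start-up delay if and only if $u>\max\set{1+\frac1c,\frac{\mu}{c}}$.
Viennot et al.\ had proposed the condition
$u\ge\max\set{1+\frac1c,\mu}$, and later gave a scheme for
$u>1+(2\mu^2-1)/c$.

For a fixed distribution of capacities with average $u$, the two
thresholds are $u=1+\rho/c$ and $\mu=B$. Here $\rho$ is the fraction of
boxes that can upload and $B$ is the largest number of upload
connections of a box. If $u<1+\rho/c$ or $\mu\ge B$, constant delay
forces $m=O(1)$. If $u>1+\rho/c$, we find the optimal delay within an
additive constant, for all $m$ up to a constant fraction of $n$. It is
constant for $\mu<B$, it is $\log_B\log m$ for $\mu=B$, and it is
$\log_B m-\log_\mu m$ for $\mu>B$.
\end{abstract}

\section{Introduction}

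\subsection{Background}

In a fully distributed video-on-demand system, the boxes that play the
videos also store them. Total storage is then proportional to the
number $n$ of boxes, and one would like the number of videos on offer,
the \emph{catalog size}, to be proportional to $n$ as well. Most videos
of such a catalog have only a constant number of copies. Yet any of
them may suddenly attract a large \emph{swarm} of viewers, and each
viewer expects playback to begin after a short \emph{start-up delay}.

Viennot, Boufkhad, Mathieu, de Montgolfier and Perino~\cite{source}
isolated three parameters of this problem. They are the average upload
capacity $u$, in units of the playback rate, the number $c$ of
connections over which a video is received, and the factor $\mu$ by
which a swarm can grow while data travels one hop. We ask exactly which
values of these parameters permit a linear catalog, and what delay is
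needed when swarms grow too fast.

\subsection{Related Work}

Suh et al.~\cite{push} proposed to store the catalog on set-top boxes,
and Boufkhad et al.~\cite{iptps} studied its size when requests are
pairwise distinct. Viennot et al.~\cite{source} allow arbitrary
requests and identify $u\ge\max\set{1+1/c,\mu}$ as the condition for a
linear catalog. Their schemes combine random allocation with
\emph{playback caching}, in which viewers serve later viewers of the
same video. For $u\le1$ and $c=O(n^\eps)$ they bound the catalog by
$O(n^{1/2+\eps})$.

The closest work is the sequel by the same authors~\cite{ipdps}. It
shows that the catalog is bounded when $u<1$. It also shows that
$u\ge\mu$ is not needed if start-up may take a few rounds. Each viewer
preloads one stripe, and a homogeneous system reaches a linear catalog
when $u>1$ and $c>(2\mu^2-1)/(u-1)$. This places the threshold at $u=1$
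if $c$ may be chosen freely, and leaves it open for a given $c$. Both
papers treat heterogeneous systems by letting rich boxes relay data for
poor ones. Later studies of large catalogs, such as~\cite{tan,ciullo},
assume stochastic demand.

Delay bounds for a single live stream appear
in~\cite{liu,bianchi,mathieu}, and flash crowds on such a stream are
analyzed in~\cite{flash}. The benefit of serving the fastest peers
first is shown in~\cite{liu,mathieu}. Our scheme borrows this idea and
three others. One forwarding structure per stripe comes from
SplitStream~\cite{splitstream}. Making what a box uploads independent
of what it watches is the view-upload decoupling of Wu et
al.~\cite{vud}. Supporting a channel with a small group of fast peers
was proposed by Liang and Liu~\cite{vivud}.

\subsection{Contribution}

We use a round-based form of the model of~\cite{source}, defined in
Section~\ref{sec:model}. Stripes are uncoded and are downloaded from
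their beginning, over connections of rate $1/c$. The adversary chooses
departures as well as arrivals, but causes no failures. As
in~\cite{ipdps}, start-up may take several rounds. Let $\rho$ be the
fraction of boxes with nonzero upload, and let $B$ be $c$ times the
largest upload capacity. We assume that a constant fraction of the
boxes have this largest capacity.

We first prove that a catalog of size $m$ requires start-up delay at
least $\log_B\Lambda(m)-O(1)$, where
\[
\Lambda(m)=\sum_{j=0}^{\lfloor\log_\mu m\rfloor}(\mu/B)^j
\]
(Theorem~\ref{th:growth}). So constant delay forces a bounded catalog
when $\mu\ge B$, including the critical case $\mu=B$.

We then show that constant delay forces a bounded catalog when
$u<1+\rho/c$. It forces a sublinear one when $u=1+\rho/c$, provided no
box has capacity exactly $1/c$ (Theorem~\ref{th:upload}). The reason is
that an adversary who chooses which viewers leave can make playback
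caching almost useless. For constant $c$ and constant delay, this also
replaces the square-root bound of~\cite{source} at $u=1$ by a constant.

Finally, for $u>1+\rho/c$ and any $\mu$, we give a deterministic
centralized scheme with delay $\log_B\Lambda(m)+O(1)$, for every $m$ up
to a constant fraction of $n$ (Theorem~\ref{th:scheme}). Both
thresholds are therefore exact. For example, take a homogeneous system
with $c=15$ and $u=1.2$. The conditions of~\cite{source}
and~\cite{ipdps} allow $\mu\le1.2$ and $\mu<\sqrt2$ respectively, and
the true limit is $\mu<18$. We treat storage as a constant and do not
optimize the ratio $m/n$. Where the earlier schemes apply, they make
better use of large disks than ours.

Section~\ref{sec:lower} proves the necessary conditions, except for the
case $u=1+\rho/c$, which is in Appendix~A. Section~\ref{sec:scheme}
presents the scheme.

\section{Model}
\label{sec:model}

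\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
$n$, $m$ & Number of boxes, number of videos.\\
$c$, $L$ & Stripes per video, packets per stripe.\\
$D$ & Number of stripes of which a box may hold data.\\
$b_x$, $B$ & Upload slots of box $x$, and their maximum.\\
$u$ & Average upload capacity, $\frac{1}{cn}\sum_x b_x$.\\
$\rho$ & Fraction of boxes with $b_x\ge1$.\\
$\mu$, $v_S$ & Multiplicative and additive swarm growth per round.\\
$T$ & Start-up delay, in rounds.\\
\hline
\end{tabular}
\caption{Notation}
\end{table}

\paragraph{Video system.}
A video has $c\ge2$ \emph{stripes}, each a sequence of $L$ packets.
Playback consumes one packet of each stripe per \emph{round}. Box $x$
has an integer number $b_x$ of upload \emph{slots}, each able to send
one packet per round. For $0\le b\le B$, a fraction $\pi_b$ of the
boxes have $b$ slots, where $B\ge2$ and $\pi_B>0$. The system is
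\emph{homogeneous} if $\pi_B=1$, in which case $\rho=1$ and $B=uc$.

A box that downloads a stripe only to forward it occupies one slot and
supplies $b_x$. We therefore call $g_x=\max\set{b_x-1,0}$ its
\emph{gain}, and write $g(X)=\sum_{x\in X}g_x$. The total gain of the
system is $(cu-\rho)n$.

\paragraph{Connections.}
At the end of round $t$, box $x$ has the first $h_{x,\sigma}(t)$
packets of stripe $\sigma$. This number is its \emph{position}. During
a round, a box may receive the next packet of any stripe, whether or
not it is watching the video. The sender spends one slot and must have
had that packet before the round. Senders may change from round to
round. At the end of a round a box may erase a stripe, which resets its
position to $0$. Since a position grows by at most one per round, the
\emph{lag}
\[
\lambda_{x,\sigma}(t)=t-h_{x,\sigma}(t)
\]
never decreases. It increases in every round in which $x$ receives no
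packet of $\sigma$.

\paragraph{Storage.}
A box \emph{holds} a stripe if its position is positive, and holds a
video if it holds one of its stripes. A box may hold at most $D$
stripes at a time, where $D\ge c+1$. This expresses the assumption
of~\cite{source} that storage is bounded and is not divided into
arbitrarily small pieces.

\paragraph{Requests.}
A box is either idle or a \emph{viewer} of one video. It can upload in
both states. At the start of each round the \emph{adversary}, who knows
all positions, makes some viewers quit and some idle boxes request
videos. The number $p_v(t)$ of viewers of video $v$ in round $t$ is
initially $0$ and must satisfy
\begin{equation}\label{eq:growth}
p_v(t)\le\mu\,p_v(t-1)+v_S,
\end{equation}
where $\mu>1$ and $v_S\ge1$. A request made in round $r$ is served with
\emph{start-up delay} $T$ if, for $1\le\ell\le L$, the viewer has
packet $\ell$ of every stripe at the end of round $r+T+\ell$, unless it
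has quit. Equivalently, its lags on these stripes stay at most $r+T$.
It leaves the swarm after round $r+T+L$ at the latest.

\paragraph{Video scheme.}
A \emph{scheme} consists of an allocation, which sets the initial
positions, and a scheduler, which chooses transfers and erasures
without knowing future requests. It \emph{achieves} catalog size $m$
with delay $T$ if it serves every request for its $m$ videos with delay
$T$, against every adversary. The system is \emph{scalable} if catalog
size $\Omega(n)$ is achieved with constant delay.

The parameters $c,D,\mu,v_S,B$ and $\pi_0,\dots,\pi_B$ are fixed, and
hidden constants may depend on them. We let $n$ tend to infinity and
assume $L/\log n\to\infty$, so that a swarm has time to become large
before its first viewers finish. Only the lower bounds use this last
assumption.

\section{Necessary Conditions}
\label{sec:lower}

Every video must be held by some box, so $m\le Dn$. The swarm sizes
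$1,\lceil\mu\rceil,\lceil\mu^2\rceil,\dots$ respect~\eqref{eq:growth},
so a swarm can reach any size up to $n$ in $O(\log n)$ rounds.

The model of~\cite{source} also limits the rate of departures. Our
proofs allow $O(\log n)$ rounds for every group of departures. They
thus remain valid if at most $(\mu-1)p+1$ boxes may enter or leave a
swarm of size $p$ in one round.

\subsection{Swarm Growth versus Start-up Delay}

\begin{theorem}\label{th:growth}
Any scheme achieving catalog size $m$ with delay $T$ satisfies
$T\ge\log_B\Lambda(m)-O(1)$. In particular, if $\mu\ge B$ and $T$ is
constant, then $m=O(1)$.
\end{theorem}

The adversary starts many swarms and then inflates the one for which
the scheduler is least prepared. If stripes followed fixed trees,
Kraft's inequality would bound the number of viewers that can be served
in time. A scheduler may, however, pause and redirect its connections.
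We recover an inequality of the same form by averaging along a random
walk.

\begin{proof}
Let $q=\min\set{m,\lfloor n/4\rfloor}$. Since $m\le Dn$, we have
$\Lambda(q)=\Theta(\Lambda(m))$. We may assume $q\ge\max\set{4D,\mu}$
and $T\le\log_B\Lambda(m)=O(\log n)$, as otherwise there is nothing to
prove.

The adversary grows $q$ swarms to size
$P=\lfloor n/(4q)\rfloor\ge n/(8q)$. Renumber the rounds so that this
ends in round $0$. One of these videos, $v$, is then held by
$k\le Dn/q\le8DP$ boxes, which we call seeds. At least $n/2$ boxes are
idle and are not seeds. Using them, the adversary brings the swarm of
$v$ to size $\lceil\mu^jP\rceil\le n/4$ in round $j$, for
$1\le j\le J=\lfloor\log_\mu q\rfloor$. It does nothing more. Fix an
execution in which all these requests are served.

For a non-seed $x$ and a stripe $\sigma$ of $v$, let
$\bar h_{x,\sigma}(t)$ be the largest position at the end of any of the
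rounds $0,\dots,t$. For $t,\ell\ge0$ put
\[
\Phi(t,\ell)=\sum_{x,\sigma}\max\set{\bar h_{x,\sigma}(t)-\ell,\,0}.
\]
Then $\Phi(0,0)=0$, and $\Phi(t,\ell)-\Phi(t,\ell+1)$ counts the pairs
$(x,\sigma)$ with $\bar h_{x,\sigma}(t)>\ell$. Let $V(t,\ell)$ be the
number of boxes that occur in $c$ of these pairs. As $c\ge2$, the pairs
involve at most $\Phi(t,\ell)-\Phi(t,\ell+1)-V(t,\ell)$ distinct boxes.
In round $t+1$, only these boxes and the seeds can send a packet of $v$
of index greater than $\ell$. Hence
\[
\Phi(t+1,\ell)-\Phi(t,\ell)\le
B\bigl(k+\Phi(t,\ell)-\Phi(t,\ell+1)-V(t,\ell)\bigr),
\]
that is,
\begin{equation}\label{eq:walk}
\frac{\Phi(t+1,\ell)+B\,\Phi(t,\ell+1)}{B+1}
\le\Phi(t,\ell)+\frac{B}{B+1}\bigl(k-V(t,\ell)\bigr).
\end{equation}

Start a random walk at $(t,\ell)=(0,0)$. Each step increments $t$ with
probability $1/(B+1)$ and increments $\ell$ otherwise. Stop when the
height $t-\ell$ reaches $-1$. The expected number of steps is
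$(B+1)/(B-1)\le3$. Sum~\eqref{eq:walk} over at most $M$ steps, take
expectations, use $\Phi\ge0$, and let $M\to\infty$. This gives
\begin{equation}\label{eq:kraft}
\mathbb{E}\sum V(t,\ell)\le3k,
\end{equation}
where the sum is over the points visited before stopping.

For $z\ge1$, the walk reaches height $z$ before stopping, and with
$\ell\le4z$, with probability at least $B^{-z}/4$. To see this,
exchange the two step probabilities. This multiplies the probability of
every path from height $0$ to height $z$ by $B^z$. The new walk, run
without stopping, ever reaches $-1$ with probability $1/B\le1/2$. When
it first reaches $z$, the expected value of $\ell$ is $z/(B-1)\le z$,
so $\ell>4z$ with probability at most $1/4$. The estimate follows.

Now take $z=j+T+1$ with $1\le j\le J$. For large $n$ we have $4z<L$. At
least $(\mu^j-1)P$ non-seeds request $v$ in rounds $1,\dots,j$. For
$\ell<L$, each of them has obtained packet $\ell+1$ of every stripe by
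the end of round $z+\ell$. So $V(t,\ell)\ge(\mu^j-1)P$ at every point
of height $z$ with $\ell\le4z$, and~\eqref{eq:kraft} yields
\[
\sum_{j=1}^{J}\tfrac14B^{-j-T-1}(\mu^j-1)P\le24DP.
\]
Since $\mu^j-1\ge(1-1/\mu)\mu^j$ and $J\ge1$, we get
$B^T\ge\frac{1-1/\mu}{96BD}(\Lambda(q)-1)=\Omega(\Lambda(m))$.
Finally, $\Lambda(m)$ tends to infinity with $m$ when $\mu\ge B$.
\end{proof}

This proof uses neither departures nor the limit of one packet per
stripe and round. If packets may also be fetched out of order, the
number of holders of $v$ still grows by a factor of at most $B+1$ per
round. The same requests then give $k(B+1)^{J+T+1}\ge(\mu^J-1)P$, so
constant delay still forces a bounded catalog when $\mu>B+1$.

\subsection{Average Upload versus Catalog Size}
\label{sec:upload}

\begin{theorem}\label{th:upload}
Consider a scheme achieving catalog size $m$ with constant delay $T$.
\begin{enumerate}
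\item[(a)] If $u<1+\rho/c$, then $m=O(1)$.
\item[(b)] If $u=1+\rho/c$ and $\pi_1=0$, then $m=o(n)$.
\end{enumerate}
\end{theorem}

Part~(b) includes the homogeneous system with $u=1+1/c$, which
\cite[Theorem~3]{source} states to be scalable when $\mu\le u$. That
statement therefore does not carry over to the present model. Its proof
infers from the growth bound that repeated requests find enough earlier
viewers, and our adversary makes those viewers quit.

The idea is that viewers with equal positions have nothing to send to
each other. The scheduler can separate them only by delaying some of
them. The adversary then keeps only delayed viewers, which have less
time to spare, and this can happen only a bounded number of times.

\paragraph{Cohorts.}
Fix a small $\eps>0$. The adversary maintains a list of \emph{cohorts}.
A cohort is the whole swarm of some video, together with a
\emph{reference lag} $a_\sigma$ for each stripe $\sigma$ of that video.
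When the references are set, all members have exactly these lags. A
member is \emph{late} once one of its lags exceeds the reference, and
it then remains late. There are two moves.

\emph{Creation} applies when at least $\eps n$ boxes are idle. Choose
$2D$ videos without viewers, each held by at most $2Dn/m$ boxes. The
present holders of such a video are its \emph{seeds}. Grow the $2D$
swarms to size $P=\lfloor\eps n/(4D)\rfloor$, ending in some round
$r-1$. At least $\eps n/2$ boxes are still idle, and each holds at most
half of the chosen videos. So for one of these videos, $v$, at least
$\eps n/4\ge P$ idle boxes do not hold $v$. In round $r$, make
$\lceil\min\set{\mu-1,1}P\rceil$ of them request $v$. They form the new
cohort, with references $a_\sigma=r-1$, their lags at the end of round
$r-1$. All other viewers of the $2D$ videos then quit.

\emph{Selection} applies to a cohort in which a fraction at least
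$\eps$ of the members are late. Group the late members by their vector
of $c$ lags. Keep a largest group, take its lags as the new references,
and make all other members quit.

Each move lasts at most $w=O(\log n)$ rounds. Put
$W=\lceil D(w+T)/\eps^2\rceil$. The adversary makes moves, one at a
time, until none applies. It then waits for $W$ rounds. If no move
applies after the wait, we call these $W$ rounds a \emph{calm period}.
Otherwise the adversary resumes its moves.

The lags of the members of a cohort created in round $r$ lie in
$[r-1,r+T]$. Its \emph{stage} $\sum_\sigma(a_\sigma-r+1)$ is thus an
integer between $0$ and $c(T+1)$. The \emph{score} is the sequence of
the stages of the cohorts, oldest first. We order scores
lexicographically, a sequence being larger than its proper prefixes.
Both moves increase the score.

\begin{lemma}\label{lem:game}
There are constants $f>0$ and $m_0$, depending on $\eps$ and $T$, such
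that the following holds for $m\ge m_0$ and large $n$. Every cohort has
between $fn$ and $\eps n$ members. The videos needed for a creation
exist. The videos of the cohorts have at most $\eps n$ seeds in all.
The number of possible scores is bounded, and a calm period occurs
within $O(\log n)$ rounds.
\end{lemma}

\begin{proof}
A new cohort has between $\min\set{\mu-1,1}\eps n/(8D)$ and $\eps n$
members. A selection raises its stage and keeps at least a fraction
$\eps/(T+2)^c$ of it. There are at most $c(T+1)$ selections per cohort,
which gives $f$. Hence there are at most $1/f$ cohorts at any time, and
boundedly many scores.

At least $m/2$ videos have at most $2Dn/m$ holders, and between moves
at most $1/f$ videos have viewers. The seeds number at most
$2Dn/(fm)$. So we may take $m_0=\max\set{4D+2/f,\,2D/(f\eps)}$.

As the score increases, the number of moves is bounded. Each move and
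each wait lasts $O(\log n)$ rounds. In particular no viewer reaches the
end of its video before the calm period is over.
\end{proof}

\paragraph{Relays.}
Let $\sigma$ be a stripe of the video of a cohort, and let $x$ be a box
that is not a seed of this video. We call $(x,\sigma)$ a \emph{relay
pair} in round $t$ if $\lambda_{x,\sigma}(t-1)<a_\sigma$. Since
$a_\sigma\le t-1$, box $x$ then holds $\sigma$, so there are at most
$Dn$ relay pairs. Lags never decrease, so a cohort gains no new relay
pair while its references stay fixed.

A relay pair \emph{stalls} in a round if it receives no packet. A round
is \emph{regular} if at most $\eps n$ relay pairs stall. A non-seed had
position $0$ when the creation began, so its lag is at least
$r-w\ge a_\sigma-(w+T)$. It can therefore stall at most $w+T$ times as
a relay pair. Thus $W$ consecutive rounds with fixed cohorts and
references contain at most $Dn(w+T)\le\eps^2nW$ stalls, and \emph{all
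but at most $\eps W$ of these rounds are regular}.

\begin{lemma}\label{lem:count}
Let $\F$ be a family of cohorts with $n_\F$ members in all. Let $t$ be
a regular round, outside any move, at the end of which no selection
applies to $\F$. Let $X$ be the set of boxes in the relay pairs of $\F$
in round $t$, and let $|X|+e$ be the number of these pairs. Suppose
that in round $t$ the boxes of $X$ send $y$ packets of videos other
than those of $\F$. Then
\[
g(X)\ge c\,n_\F+e+y-(c+B+1)\eps n.
\]
\end{lemma}

\begin{proof}
At least $n_\F-\eps n$ members are not late at the end of round $t$.
Each of them receives packet $t-a_\sigma$ of each of its $c$ stripes
$\sigma$ in that round. In addition, at least $|X|+e-\eps n$ relay
pairs $(x,\sigma)$ receive a packet, whose index exceeds $t-a_\sigma$.
The sender of any of these packets had lag less than $a_\sigma$ at the
end of round $t-1$. It is thus a seed or belongs to $X$. Counting slots
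gives
\[
c(n_\F-\eps n)+|X|+e-\eps n+y\le\sum_{x\in X}b_x+B\eps n.
\]
It remains to note that $\sum_{x\in X}b_x-|X|\le g(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upload}(a)]
Choose $\eps<1$ with $(2c+B+1)\eps<c+\rho-cu$, and suppose $m\ge m_0$.
Apply Lemma~\ref{lem:count} to all the cohorts in a regular round of a
calm period. No creation applies, so $n_\F\ge(1-\eps)n$. We obtain
$(cu-\rho)n\ge g(X)\ge cn-(2c+B+1)\eps n$, a contradiction. Hence
$m<m_0$.
\end{proof}

Part~(b) uses the same adversary with one more step, given in
Appendix~A.

\section{A Video Scheme with Optimal Delay}
\label{sec:scheme}

We now assume $u>1+\rho/c$. The average gain $cu-\rho$ then exceeds
$c$, so $B\ge c+2\ge4$. In view of Section~\ref{sec:upload}, the scheme
does not use playback caching. The boxes that upload a stripe are
organized as a stack, whose height depends only on the size of the
swarm. It is then irrelevant which viewers leave.

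\subsection{Allocation}

Fix an integer $G\ge\max\set{3c/\pi_B,\ v_S/(\mu-1)}$ so large that
\begin{equation}\label{eq:G}
c\Bigl(1+\frac BG\Bigr)\Bigl(1+\frac1G\Bigr)+\frac{3cB}{G}\le cu-\rho .
\end{equation}
For $1\le m\le n/G^2$, put
\[
K=\Bigl\lfloor\frac{n}{G^2m}\Bigr\rfloor,\qquad
\tau=1+\bigl\lceil\log_B\bigl(12\mu G^2\Lambda(m)\bigr)\bigr\rceil,
\qquad T=\tau+\lfloor\log_2G\rfloor+1 .
\]
Set aside $\lfloor3cn/G\rfloor$ boxes with $B$ slots and call them
\emph{fast}. The other boxes with at least two slots are
\emph{ordinary}. Each stripe is stored permanently on $K$ fast boxes,
its \emph{sources}. No box is a source of two stripes.

\subsection{Stack Scheduler}

A download \emph{with lag $s$} receives packet $\ell$ in round
$s+\ell$, for $1\le\ell\le L$. In any round it can be served by a
source, or by any download of the same stripe with smaller lag,
finished or not. A viewer who requests a video in round $r$ downloads
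its stripes with lag $r+T$, and erases them when it leaves.

Besides watching, a box works for at most one stripe, so it holds at
most $c+1$ stripes. If it also watches that stripe, we treat the two
downloads as separate. In reality the box keeps one copy until both are
erased, and skips the transfer of packets it already has.

\paragraph{Units.}
Fix a stripe, and let $p(t)$ be the size of the swarm of its video,
with $p(t)=0$ for $t\le0$. In round $t$ the stripe has a stack of
$\lceil p(t)/G\rceil$ \emph{units}, numbered from the bottom. At the
start of each round, the scheduler first pops units from all stacks
that are too high, and then pushes units on those that are too low. The
boxes of a popped unit erase the stripe and become free.

A unit consists of one fast box and a \emph{tree} of ordinary boxes. To
form the tree, take free ordinary boxes until their total gain reaches
$G$. This takes at most $G$ boxes, of total gain less than $G+B$.
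Arrange them as a binary tree of depth at most $\lfloor\log_2G\rfloor$,
in which each box serves its children. At least $G$ slots remain for
viewers. If the unit is pushed in round $s$, its boxes at depth $j$
download with lag $s+\tau+j$.

Rank the current viewers by request round, oldest first. The viewer of
rank $j$ is served by the tree of unit $\lceil j/G\rceil$.

\paragraph{Fast boxes.}
The sources and the fast boxes of the stack together serve the fast
boxes of the stack and the roots of the trees. In round $t$, define for
$s\le t$
\[
N(s)=K+\min_{s\le s'\le t}\lceil p(s')/G\rceil .
\]
Thus $N$ is nondecreasing, and $N(s)-K$ is the number of current units
that were pushed by round $s$. Put $R(s)=K$ for $s\le0$, and for
$0\le s<t$ put
\begin{equation}\label{eq:R}
R(s+1)=\min\set{N(s+1),\ B\,R(s)-N(s+1-\tau)} .
\end{equation}
The fast box of unit $i$ downloads with lag equal to the least $s$ such
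that $R(s)\ge K+i$. It waits if there is no such $s$ yet. In other
words, fast boxes start as early as possible, after slots have been
reserved for the roots. In each round the fast boxes and roots that
need a packet are considered in order of increasing lag. Each takes a
free slot of a source or of a fast box with smaller lag.

\subsection{Correctness}

\begin{theorem}\label{th:scheme}
Suppose $u>1+\rho/c$. For every $\mu>1$ and every $m\le n/G^2$, the
above scheme achieves catalog size $m$ with delay
$T=\log_B\Lambda(m)+O(1)$. It does so for every infinite sequence of
requests and departures satisfying~\eqref{eq:growth}.
\end{theorem}

The functions $N$ and $R$ are recomputed in every round. We show that
the fast boxes keep ahead of the roots, and that popping units does not
disturb the downloads that remain.

\begin{claim}\label{cl:N}
If $j\ge1$ and $s+j\le t$, then
$N(s+j)\le3G^2\min\set{\mu^j,m}\,N(s)$.
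\end{claim}

\begin{proof}
Since $n\le2G^2mK$, we have $N(s+j)\le K+n\le3G^2mN(s)$. For the other
bound, let $s'$ attain the minimum that defines $N(s)$. If $s'\ge s+j$,
then $N(s+j)=N(s)$. Otherwise~\eqref{eq:growth} and $G\ge v_S/(\mu-1)$
give $p(s+j)\le\mu^j(p(s')+G)$. Therefore
\[
N(s+j)\le K+1+\mu^j\bigl(p(s')/G+1\bigr)\le\mu^j\bigl(N(s)+2\bigr)
\le3\mu^jN(s).\qedhere
\]
\end{proof}

\begin{claim}\label{cl:R}
We have $N(s+1-\tau)\le R(s)\le N(s)$ for all $s\le t$, and $R$ is
nondecreasing.
\end{claim}

\begin{proof}
The upper bound holds by definition. Let $s_0\le s$ be the last index
with $R(s_0)=N(s_0)$. It exists because $R=N=K$ at nonpositive indices.
Put $A=N(s_0)$ and $j=s-s_0$. If $j=0$, the lower bound holds since $N$
is nondecreasing. Otherwise $R(s_0+1),\dots,R(s)$ are all given by the
second term of~\eqref{eq:R}, so
\[
B^{-j}\bigl(R(s)-N(s+1-\tau)\bigr)
=A-\sum_{i=1}^{j+1}\theta_i\,N(s_0+i-\tau),
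\]
where $\theta_i=B^{-i}$ for $i\le j$ and $\theta_{j+1}=B^{-j}$.

The weights $\theta_i$ sum to at most $2/B\le1/2$. The terms with
$i\le\tau$ thus contribute at most $A/2$. For the others, write
$i=\tau+l$ and use $\theta_i\le B^{1-i}$ and Claim~\ref{cl:N}. They
contribute at most
\[
3G^2B^{1-\tau}A\sum_{l\ge1}B^{-l}\min\set{\mu^l,m}.
\]
Let $J=\lfloor\log_\mu m\rfloor$. In the last sum, the terms with
$l\le J$ total at most $\Lambda(m)$. The rest total at most
$mB^{-J}\le\mu(\mu/B)^J\le\mu\Lambda(m)$. So the contribution is at
most $6\mu G^2\Lambda(m)B^{1-\tau}A\le A/2$, which proves the lower
bound.

Both terms of~\eqref{eq:R} are now at least $R(s)$, so $R$ is
nondecreasing.
\end{proof}

\begin{claim}\label{cl:pop}
Let $N,R$ be the functions of round $t$, let $N',R'$ be those of round
$t+1$, and put $H=K+\lceil p(t+1)/G\rceil$. Then
$R'(s)=\min\set{R(s),H}$ for all $s\le t$.
\end{claim}

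\begin{proof}
By definition, $N'(s)=\min\set{N(s),H}$ for $s\le t$. The claim is
clear for $s\le0$. Assume it for some $s$ with $0\le s<t$.

If $R(s)\ge H$, then $N(s+1)\ge R(s+1)\ge H$ by Claim~\ref{cl:R}. The
first term in the definition of $R'(s+1)$ is then $H$, and the second
is at least $(B-1)H$. So $R'(s+1)=H$, as required.

If $R(s)<H$, then $N(s+1-\tau)<H$ by Claim~\ref{cl:R}. The second term
of~\eqref{eq:R} is then the same for $R'$ as for $R$, and the first is
replaced by its minimum with $H$. So $R'(s+1)=\min\set{R(s+1),H}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scheme}]
We first check that units can always be formed. Over all stripes there
are at most $U=c(n/G+m)\le\frac{cn}{G}(1+\frac1G)$ units. Sources and
units thus need at most $cKm+U\le3cn/G$ fast boxes. By~\eqref{eq:G},
the ordinary boxes have total gain at least $U(G+B)$. Each tree uses
less than $G+B$, so enough gain is free whenever a unit is pushed.

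Next, lags are well defined. If unit $i$ survives from round $t$ to
round $t+1$, then $K+i\le H$. By Claim~\ref{cl:pop}, the set of
$s\le t$ with $R(s)\ge K+i$ does not change. So a fast box keeps its
lag once it has one, and a lag first assigned in round $t+1$ equals
$t+1$. The latter also holds for a new unit, since $R\le N$. No
download is therefore required to have started in the past.

We now show by induction on the rounds that every download receives its
packets on time. The number of fast boxes of the stack and roots with
lag at most $s+1$ is
\[
\bigl(R(s+1)-K\bigr)+\bigl(N(s+1-\tau)-K\bigr)\le B\,R(s),
\]
by~\eqref{eq:R} and the monotonicity of $R$. The right-hand side is the
number of slots of the sources and of the fast boxes with lag at most
$s$. So the assignment in order of increasing lag succeeds. Every other
box of a tree is served by its parent, whose lag is smaller by one.

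Finally, consider the viewer of rank $j$, whose request was made in
round $r$. The viewers of ranks $1,\dots,j$ have all been present since
round $r$. The stack has thus had height at least $\lceil j/G\rceil$
since that round, and the current unit $\lceil j/G\rceil$ was pushed by
round $r$. All boxes of its tree have lag at most
$r+\tau+\lfloor\log_2G\rfloor<r+T$, so any of them can serve this
viewer. The tree has at least $G$ spare slots and serves at most $G$
viewers.
\end{proof}

Combining the three theorems gives the following.

\begin{corollary}\label{cor:main}
In the model of Section~\ref{sec:model}, suppose that $\pi_1=0$ or
$u\ne1+\rho/c$. The system is scalable if and only if $u>1+\rho/c$ and
$\mu<B$. In particular, a homogeneous system is scalable if and only if
$u>\max\set{1+1/c,\ \mu/c}$.

If $u>1+\rho/c$ and $2\le m\le n/G^2$, the least delay with which
catalog size $m$ can be achieved is
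\[
\begin{cases}
O(1)&\text{if }\mu<B,\\
\log_B\log m+O(1)&\text{if }\mu=B,\\
\log_Bm-\log_\mu m+O(1)&\text{if }\mu>B.
\end{cases}
\]
\end{corollary}

\begin{proof}
In these three cases $\Lambda(m)$ is $\Theta(1)$, $\Theta(\log m)$ and
$\Theta(mB^{-\log_\mu m})$ respectively. The lower bounds are
Theorems~\ref{th:growth} and~\ref{th:upload}, and the upper bounds are
Theorem~\ref{th:scheme}.
\end{proof}

\section{Conclusion}

With in-order stripes and adversarial departures, scalability depends
on two separate conditions. The average gain of a box must cover the
$c$ stripes of a viewer. Swarms must grow more slowly than the fan-out
of the fastest boxes, however small a constant fraction these are. When
only the second condition fails, the cost is a start-up delay that we
have determined within an additive constant.

Two questions remain on the boundary $u=1+\rho/c$ with $\mu<B$. We have
not decided scalability there when some boxes have exactly one slot.
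When none has, we know only that the catalog is $o(n)$. Also,
Theorem~\ref{th:upload} relies on the adversary choosing who quits, and
on stripes being fetched from their beginning at the playback rate.
Coding, faster downloads or time windows may lower that threshold.

\section*{Appendix A}

\subsection*{Critical Average Upload}

When the total gain is exactly $cn$, almost every slot is in use during
a calm period. The adversary exploits this by requesting videos that
are stored only on boxes which the old cohorts cannot spare.

\begin{proof}[Proof of Theorem~\ref{th:upload}(b)]
Fix $0<\gamma\le1$ and suppose $m\ge\gamma n$. We derive a
contradiction for large $n$. Put $\alpha=\gamma/(4cD)$ and take $\eps$
sufficiently small compared with $\alpha$. In this proof the constants
in $O(\eps n)$ and $O(\eps nW)$ depend only on $c$ and $B$. Since
$\pi_1=0$, every box satisfies $b_x\le2g_x$, and every box that can
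upload has $g_x\ge1$.

Run the adversary of Section~\ref{sec:upload} until a calm period ends,
and fix a regular round of that period. Split the list of cohorts into
an older part $\F_1$ and a younger part $\F_2$, with $n_1$ and $n_2$
members, so that $\alpha n\le n_2\le(\alpha+\eps)n$. This is possible
because each cohort has at most $\eps n$ members and
$n_1+n_2\ge(1-\eps)n$. Let $X_i$ be the set of boxes in the relay pairs
of $\F_i$ in the fixed round.

Lemma~\ref{lem:count} for $\F_1\cup\F_2$ gives $e=O(\eps n)$. Hence
$|X_1\cap X_2|=O(\eps n)$ and $g(X_1)+g(X_2)\le cn+O(\eps n)$. The same
lemma gives $g(X_i)\ge cn_i-O(\eps n)$ for $i=1,2$. Together these
imply
\begin{equation}\label{eq:tight}
|g(X_1)-cn_1|=O(\eps n).
\end{equation}
The boxes outside $X_1$ that can upload thus number at most
$cn-g(X_1)\le c\alpha n+O(\eps n)\le2c\alpha n$. At any time they hold
at most $2cD\alpha n=\gamma n/2$ videos.

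The adversary now performs a \emph{test}. The members of $\F_2$ quit,
and these cohorts are deleted. Then, in one round, the same $n_2$ boxes
request $n_2$ distinct videos without viewers. Each of these videos is
chosen so that it is held neither by the box that requests it nor by
any box outside $X_1$ that can upload. A greedy choice works, because
$\gamma n/2-1/f-D\ge n_2$. The test runs for $W$ rounds, beginning with
the round of these requests.

Suppose that a selection applies to $\F_1$ at the end of the test. The
adversary then makes the $n_2$ viewers quit, performs the selection,
continues until the next calm period, and tests again. The score after
this selection is larger than the score before the test, since the
deleted cohorts were younger than the one whose stage increased. As
there are boundedly many scores, within $O(\log n)$ rounds some test
ends with no selection applying to $\F_1$. Lateness is permanent, so no
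selection applied during that test either. We count the packets of test
videos that $X_1$ sends during its $W$ rounds.

Consider a regular round $t$ of the test. Let $X$ be the set of boxes
in the relay pairs of $\F_1$ in that round, and let $y$ be as in
Lemma~\ref{lem:count}. The references of $\F_1$ have not changed, so
$X\subseteq X_1$. By the lemma and~\eqref{eq:tight},
\[
cn_1+y-O(\eps n)\le g(X)\le g(X_1)\le cn_1+O(\eps n).
\]
Hence $y=O(\eps n)$ and $g(X_1\setminus X)=O(\eps n)$. Since
$b_x\le2g_x$, the boxes of $X_1\setminus X$ have $O(\eps n)$ slots. So
$X_1$ sends $O(\eps n)$ packets of test videos in round $t$. It sends
at most $Bn$ in each of the at most $\eps W$ rounds that are not
regular. The total is $O(\eps nW)$.

On the other hand, each of the $n_2$ viewers must receive the first
$W-T-1\ge W/2$ packets of each of its stripes during the test. The
first box to send such a packet during the test had it before the test
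began, and so belongs to $X_1$. The test videos are distinct, so $X_1$
sends at least $c\alpha nW/2$ of their packets. For small enough $\eps$
this is a contradiction. As $\gamma$ was arbitrary, $m=o(n)$.
\end{proof}

\end{document}
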